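\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\tp}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ric}{Ric}
\DeclareMathOperator{\dv}{div}

\title{Optimal Agent-Level Control of Dynamically Decoupled Systems\\
over Delayed Gaussian Channels with a Common Output}
\author{Claude}
\date{Autonomous unpublished manuscript}

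\begin{document}
\maketitle

\begin{abstract}
We study cooperative LQG control of dynamically decoupled continuous-time agents
with output feedback when communication has finite capacity. Each agent transmits
over a vector white Gaussian channel with a limit on total power. The same channel
output is observed by the sender and, after known delays that obey the triangle
inequality, by its descendants in a directed graph. Under standard Riccati
assumptions, we prove that an explicit linear time-invariant policy is optimal
among all well-posed stabilizing causal encoders and controllers, linear or not.
Its gains and cost come from Riccati equations and one semidefinite program per
agent, whose size depends only on that agent's dimensions. The known agent-level
solutions for ideal links are the case of infinite capacity. The optimal cost is
also a lower bound for fixed-rate digital links of the same capacity.
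\end{abstract}

\section{Introduction}\label{sec:intro}

Vehicles that fly in formation do not act on one another physically. They are
coupled by a shared objective, and they coordinate by exchanging messages. The
optimal controllers for such dynamically decoupled systems are known explicitly
when real-valued signals can be exchanged without error. This paper determines
what the agents should transmit, and how they should act, when only finitely many
nats per second get through.

There are $N$ agents. Agent $i$ has state $x_i\in\R^{n_i}$, input $u_i$, and
integrated measurement $y_i$, with
\begin{equation}\label{eq:plant}
\begin{aligned}
\dd x_i&=(A_{ii}x_i+B_{2_{ii}}u_i)\dd t+B_{1_{ii}}\dd w_i,\\
\dd y_i&=C_{2_{ii}}x_i\dd t+D_{21_{ii}}\dd w_i .
\end{aligned}
\end{equation}
The $w_i$ are independent standard Brownian motions. Stacking the states and
inputs as $x$ and $u$, the team seeks to minimize
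\begin{equation}\label{eq:cost}
\J=\limsup_{T\to\infty}\frac1T\,\E\int_0^T\|C_1x+D_{12}u\|^2\dd t ,
\end{equation}
where $C_1$ and $D_{12}$ may couple all the agents. Agent $i$ also chooses the
input $a_i$ of a channel
\begin{equation}\label{eq:channel}
\dd\zeta_i=a_i\dd t+\dd\nu_i,\qquad
\limsup_{T\to\infty}\frac1T\,\E\int_0^T\|a_i\|^2\dd t\le 2r_i ,
\end{equation}
where the $\nu_i$ are further independent standard Brownian motions. The designer
may choose the dimension of $a_i$. In every dimension the capacity is $r_i$ nats
per second~\cite{kzz}. The output $\zeta_j$ is seen by agent $j$ at once and by
agent $i$ after a delay $\tau_{ij}$, which may be infinite. One may think of a
noisy uplink to a station that rebroadcasts what it hears.

The difficulty is that a receiver does not know what the sender knew, so the
information pattern is not partially nested. Each sender also controls the state
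that it is describing. It could use nonlinear feedback to lower the entropy of
that state and make it cheaper to describe, as the first controller does in
Witsenhausen's counterexample~\cite{wit68}.

\paragraph{Contributions.}
Kashyap and Lessard~\cite{kl19} gave an explicit agent-level optimal controller
for stable agents on an acyclic graph with ideal instantaneous links. We extend
their theorem to the channels~\eqref{eq:channel}, for all capacities
$r_i\in(0,\infty]$. The agents may be unstable, the graph may have cycles, and
the delays may differ. We assume the triangle inequality for the delays and the
usual Riccati conditions for the plant. We prove that a linear policy is optimal
among all admissible nonlinear ones, and we give its gains and cost
(Theorem~\ref{thm:main}). The same cost is a lower bound for fixed-rate digital
links (Corollary~\ref{cor:digital}). We also find the exact coefficient of $1/r_i$
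in the cost at high capacity (Proposition~\ref{prop:price}). The proof relies on
continuous time and on the sender and its receivers seeing the same channel
output.

\paragraph{Literature review.}
With ideal links, partial nestedness makes linear policies optimal~\cite{hochu},
and quadratic invariance makes their synthesis convex~\cite{rl}. Explicit
controllers are available for state feedback over posets~\cite{sp} and over graphs
with delays~\cite{ll15}, and for output feedback in the two-player~\cite{twoplayer},
triangular~\cite{tp}, and dynamically decoupled~\cite{kimlall,kl19} cases. The
closest work to ours is~\cite{kl20,kl22}, where Kashyap and Lessard add a uniform
delay and then unstable agents. They remark in~\cite{kl22} that their method
extends to unequal delays, so we do not regard that extension alone as new. All of
these works assume exact transmission of real numbers.

A second literature treats one control loop closed over a channel. Linear
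strategies are optimal for a scalar plant and a Gaussian channel~\cite{bb,tsm}.
For vector plants, the least directed information compatible with a given cost is
found by semidefinite programming~\cite{tem}, also when the controller has side
information~\cite{sabag}; see~\cite{kh} for explicit bounds. Continuous-time
estimation is treated in~\cite{tsu,tzus}, and rate bounds for several sensors
in~\cite{ltk}. In these works the encoder has no actuator of its own. Senders that
also act have been studied for packet-drop links~\cite{aon} and for communication
that preserves partial nestedness~\cite{yz}, where the data that arrive are exact.

Our proof borrows the split into common and private parts from the
common-information approach~\cite{nmt,aon}, and a change of measure in the spirit
of~\cite{wit88}. It also uses the Gaussian smoothing behind de Bruijn's
identity~\cite{stam}. The new step is an inequality between information and cost
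for a state under nonlinear control by its own encoder
(Lemma~\ref{lem:entropy}). We obtain it by smoothing the state with a Gaussian
vector whose covariance is a Lagrange multiplier of the agent's semidefinite
program.

Section~\ref{sec:prelim} states the problem and Section~\ref{sec:main} solves it.
Sections~\ref{sec:interp} and~\ref{sec:impl} interpret the solution and describe
what each agent computes. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $\|v\|_R^2=v^\tp Rv$ and abbreviate $A_i=A_{ii}$, $B_i=B_{2_{ii}}$. The
block-diagonal matrices with these blocks are $A$ and $B_2$. The matrix $E_j$ is
the $j$th block column of the identity. Following~\cite{kl19}, the descendants of
$j$ are $\underline j=\{i:\tau_{ij}<\infty\}$, the ancestors of $i$ are
$\bar i=\{j:\tau_{ij}<\infty\}$, and these sets index submatrices. Mutual
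information $I(\cdot\,;\cdot)$ and differential entropy $h(\cdot)$ are in nats.

\paragraph{Riccati assumptions.}
We say that $(A,B,C,D)$ satisfies the Riccati assumptions if
\begin{enumerate}[label=R\arabic*.,nosep]
\item $D^\tp D\succ0$;
\item $(A,B)$ is stabilizable;
\item $\left[\begin{smallmatrix}A-\lambda I&B\\C&D\end{smallmatrix}\right]$ has
full column rank whenever $\operatorname{Re}\lambda=0$.
\end{enumerate}
In that case~\cite{zdg} there is a unique $X\succeq0$ such that, with
$F=-(D^\tp D)^{-1}(B^\tp X+D^\tp C)$, the matrix $A+BF$ is Hurwitz and
$A^\tp X+XA+C^\tp C=F^\tp D^\tp DF$. We write $(X,F)=\ric(A,B,C,D)$.

\begin{assumption}[Information sharing structure]\label{ass:info}
The delays $\tau_{ij}\in[0,\infty]$ satisfy $\tau_{ii}=0$ and
$\tau_{ik}\le\tau_{ij}+\tau_{jk}$. The capacities satisfy $r_i\in(0,\infty]$.
\end{assumption}

Shortest-path delays in any directed graph satisfy Assumption~\ref{ass:info}.

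\begin{assumption}[System assumptions]\label{ass:sys}
Conditions R1--R3 are met by $(A,B_2,C_1,D_{12})$ and by each
$(A_i^\tp,C_{2_{ii}}^\tp,B_{1_{ii}}^\tp,D_{21_{ii}}^\tp)$.
\end{assumption}

\paragraph{Problem statement.}
Let $(Y^i,{L^i}^\tp)=\ric(A_i^\tp,C_{2_{ii}}^\tp,B_{1_{ii}}^\tp,D_{21_{ii}}^\tp)$,
and let $Y$ be block diagonal with blocks $Y^i$. The initial states
$x_i(0)\sim\mathcal N(0,Y^i)$ are independent of each other and of the noises. The
Kalman filter of agent $i$ starts at $\hat x_i(0)=0$ and obeys
\begin{equation}\label{eq:kf}
\dd\hat x_i=(A_i\hat x_i+B_iu_i)\dd t+G_i\dd\beta_i,\qquad
\dd\beta_i=(D_{21_{ii}}D_{21_{ii}}^\tp)^{-1/2}(\dd y_i-C_{2_{ii}}\hat x_i\dd t),
\end{equation}
where $G_i=-L^i(D_{21_{ii}}D_{21_{ii}}^\tp)^{1/2}$. Neither the innovation
$\beta_i$ nor the error $x_i-\hat x_i$ depends on the inputs. The $\beta_i$ are
independent standard Brownian motions. When $r_i=\infty$ we call the link
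\emph{ideal} and set $\zeta_i=\beta_i$. If all links are ideal, the triangle
inequality lets each agent reproduce the delayed inputs of its ancestors. Sharing
innovations then amounts to sharing measurements, as in~\cite{kl19,kl22}.

Let $\M^i_t$ be generated by the signals $\zeta_j(s)$, $0\le s\le t-\tau_{ij}$, for
all $j$. Let $\Ic^i_t$ be generated by $\M^i_t$ and $\beta_i(s)$, $s\le t$. A
\emph{policy} consists of processes $(u_i,a_i)$ that are progressively measurable
for $\Ic^i_t$. By~\eqref{eq:kf}, this covers every feedback law in $y_i$ and the
received signals whose local loop has a causal solution.

The closed loop is defined in the weak sense. Under a reference measure $\Pb_0$,
the non-ideal $\zeta_i$ are independent standard Brownian motions, independent of
$(x(0),w)$. Put
\[
\Lambda_i(t)=\exp\Big(\int_0^ta_i^\tp\dd\zeta_i-\frac12\int_0^t\|a_i\|^2\dd s\Big),
\]
with $a_i=0$ and $\Lambda_i=1$ for ideal links. The policy is \emph{well posed} if
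the $a_i$ are locally square integrable $\Pb_0$-a.s.\ and $\prod_i\Lambda_i$ is a
$\Pb_0$-martingale. This martingale is then the density of the closed-loop law
$\Pb$, and Girsanov's theorem gives the channel equation in~\eqref{eq:channel}. A
well-posed policy is \emph{admissible} if it meets the power constraints and is
stabilizing, in the sense that
\begin{equation}\label{eq:stab}
\limsup_{T\to\infty}\frac1T\,\E\int_0^T(\|x\|^2+\|u\|^2)\dd t<\infty .
\end{equation}
We seek an admissible policy that minimizes $\J$.

Under $\Pb_0$, the error $x(t)-\hat x(t)\sim\mathcal N(0,Y)$ is independent of the
history of $(\beta,\zeta)$ up to time $t$. The density depends only on that
history, so the same holds under $\Pb$. Hence
\begin{equation}\label{eq:sep}
\E\|C_1x+D_{12}u\|^2=\tr(C_1YC_1^\tp)+\E\|C_1\hat x+D_{12}u\|^2 .
\end{equation}

\section{Main Results}\label{sec:main}

We begin with the best response of the network to an announced displacement of
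agent $j$. This deterministic problem underlies the ideal-link solutions
of~\cite{kimlall,kl19,kl22}:
\begin{equation}\label{eq:lqr}
\min_{x,u\in L_2}\int_0^\infty\|C_1x+D_{12}u\|^2\dd t
\quad\text{s.t.}\quad
\dot x=Ax+B_2u,\ \ x(0)=E_jx_0,\ \ u_i(t)=0\text{ for }t<\tau_{ij}.
\end{equation}
Only the states in $\underline j$ move. Let
$(\mathsf A,\mathsf B,\mathsf C,\mathsf D)=
(A_{\underline{jj}},B_{2_{\underline{jj}}},C_{1_{:\underline j}},D_{12_{:\underline j}})$.
These matrices inherit R1--R3 because $A$ and $B_2$ are block diagonal. Let
$(X^j,F^j)=\ric(\mathsf A,\mathsf B,\mathsf C,\mathsf D)$ and
$\tau_j=\max_{i\in\underline j}\tau_{ij}$. Let the columns of $J_t$ select the
inputs with $\tau_{ij}\le t$. Set $X^j(t)=X^j$ for $t\ge\tau_j$ and integrate
backward:
\begin{equation}\label{eq:rde}
\begin{aligned}
-\dot X^j(t)&=\mathsf A^\tp X^j(t)+X^j(t)\mathsf A+\mathsf C^\tp\mathsf C
 -F^j(t)^\tp\mathsf D^\tp\mathsf DF^j(t),\\
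F^j(t)&=-J_t(J_t^\tp\mathsf D^\tp\mathsf DJ_t)^{-1}J_t^\tp
 \big(\mathsf B^\tp X^j(t)+\mathsf D^\tp\mathsf C\big).
\end{aligned}
\end{equation}
Write $x(t)=\Phi^j(t)x_0$ and $u(t)=\Psi^j(t)x_0$ for the trajectory under
$u_{\underline j}=F^j(t)x_{\underline j}$. Let $Z^j=C_1\Phi^j+D_{12}\Psi^j$. Let the
costate $\Pi^j(t)$ equal $X^j(t)\Phi^j_{\underline j}(t)$ in the block rows
$\underline j$ and zero elsewhere. Let $V_j$ be the $j$th block of $\Pi^j(0)$.

\begin{lem}\label{lem:lqr}
Under Assumptions~\ref{ass:info}--\ref{ass:sys}, this trajectory
solves~\eqref{eq:lqr}, and $V_j=\int_0^\infty {Z^j}^\tp Z^j\dd t$. The functions
$\Phi^j,\Psi^j,\Pi^j$ decay exponentially. The block rows $\Phi^j_i$ and $\Psi^j_i$
vanish for $t<\tau_{ij}$, while
\begin{equation}\label{eq:costate}
\big(\dot\Pi^j+A^\tp\Pi^j+C_1^\tp Z^j\big)_i=0,\qquad
\big(B_2^\tp\Pi^j+D_{12}^\tp Z^j\big)_i=0\qquad\text{for }t\ge\tau_{ij}.
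\end{equation}
\end{lem}
\begin{proof}
This is the classical regulator argument, with right derivatives at the switching
times. Along a feasible trajectory, \eqref{eq:rde} gives
$\|C_1x+D_{12}u\|^2+\frac{\mathrm d}{\mathrm dt}\|x_{\underline j}\|^2_{X^j(t)}
=\|\mathsf D(u_{\underline j}-F^j(t)x_{\underline j})\|^2$. Integration proves
optimality and the formula for $V_j$. Decay holds because $\mathsf A+\mathsf BF^j$
is Hurwitz, and the zero rows follow from decoupling. Substituting~\eqref{eq:rde}
gives~\eqref{eq:costate}.
\end{proof}

Next we price what agent $j$ has not announced. With $C_j=C_{1_{:j}}$ and
$D_j=D_{12_{:j}}$, define
\begin{gather*}
R_j=D_j^\tp D_j,\qquad K_j^\infty=-R_j^{-1}(B_j^\tp V_j+D_j^\tp C_j),\qquad
A_j^\infty=A_j+B_jK_j^\infty,\\
\Theta_j=(C_j+D_jK_j^\infty)^\tp(C_j+D_jK_j^\infty)
 +{A_j^\infty}^\tp V_j+V_jA_j^\infty .
\end{gather*}
The symbols $B_j$ and $C_j$ with a letter index always refer to these local
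blocks. For all vectors $x$ and $u$ of the local dimensions,
\begin{equation}\label{eq:square}
\|C_jx+D_ju\|^2+2x^\tp V_j(A_jx+B_ju)=x^\tp\Theta_jx+\|u-K_j^\infty x\|_{R_j}^2 .
\end{equation}
Let $O_j$ have $d_j\le n_j$ orthonormal rows, and let its kernel be the
unobservable subspace of $(\Theta_j,A_j^\infty)$. Suppressing the index $j$ on the
left, put
\[
\hat A=O_jA_j^\infty O_j^\tp,\quad \hat B=O_jB_j,\quad \hat G=O_jG_j,\quad
\hat\Theta=O_j\Theta_jO_j^\tp,\quad
\hat S=\hat BR_j^{-1}\hat B^\tp,\quad \hat W=\hat G\hat G^\tp,
\]
\[
\Rc(\Omega)=\hat\Theta+\hat A^\tp\Omega+\Omega\hat A-\Omega\hat S\Omega,\qquad
\rho(\Omega)=\tfrac12\tr\big(\Omega^{-1}\Rc(\Omega)\big).
\]
Call agent $j$ \emph{active} if $r_j<\infty$ and $\hat W\ne0$. For an active agent,
define
\begin{equation}\label{eq:sdp}
\Delta_j(r_j)=\min\big\{\tr(\Omega\hat W)\ :\ \Omega\succ0,\ \ \Rc(\Omega)\succeq0,
\ \ 2\rho(\Omega)\le2r_j\big\}.
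\end{equation}
Since $2\rho(\Omega)=\tr(\Omega^{-1}\hat\Theta)+2\tr\hat A-\tr(\hat S\Omega)$ and
$\hat\Theta\succeq0$ (see below), this problem is convex. Given a minimizer
$\Omega$ and a Lagrange multiplier $\theta$ for the last constraint, set
\begin{equation}\label{eq:gains}
K_j=K_j^\infty-R_j^{-1}\hat B^\tp\Omega\,O_j,\qquad
\Gamma_j=\big(\Rc(\Omega)/\theta\big)^{1/2}O_j,\qquad H_j=P_j\Gamma_j^\tp ,
\end{equation}
where $P_j$ is the stabilizing solution of the filter Riccati equation
\begin{equation}\label{eq:P}
(A_j+B_jK_j)P_j+P_j(A_j+B_jK_j)^\tp+G_jG_j^\tp=H_jH_j^\tp .
\end{equation}

\begin{lem}\label{lem:sdp}
Under Assumptions~\ref{ass:info}--\ref{ass:sys}, the following hold for each $j$.
\begin{enumerate}[label=(\alph*),nosep]
\item $\Theta_j\succeq0$, and $(\Theta_j,A_j^\infty)$ is detectable.
\item If $d_j\ge1$, then $\Rc(\Omega_0)=0$ for some $\Omega_0\succ0$ with
$\hat A-\hat S\Omega_0$ Hurwitz.
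\item If $j$ is active, then~\eqref{eq:sdp} has a minimizer and Lagrange
multipliers, and $\theta>0$. Equation~\eqref{eq:P} has a solution $P_j\succeq0$ with
$A_j+B_jK_j-H_j\Gamma_j$ Hurwitz.
\end{enumerate}
\end{lem}
\begin{proof}
The proof is given in Appendix~\ref{app:sdp}.
\end{proof}

If $j$ is not active, set $\Delta_j=0$ and $\Gamma_j=0$, and define $K_j$
by~\eqref{eq:gains} with $\Omega=\Omega_0$ (so $K_j=K_j^\infty$ if $d_j=0$). Set
$H_j=G_j$ if its link is ideal and $H_j=0$ otherwise.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:info}--\ref{ass:sys}, the policy
\begin{gather}
u_i=\bar u_i+K_i(\hat x_i-\bar x_i),\qquad a_i=\Gamma_i(\hat x_i-\bar x_i),
\label{eq:policy}\\
\begin{bmatrix}\bar x_i(t)\\ \bar u_i(t)\end{bmatrix}
=\sum_{j\in\bar i}\int_0^{\max(t-\tau_{ij},\,0)}
\begin{bmatrix}\Phi^j_i(t-s)\\ \Psi^j_i(t-s)\end{bmatrix}H_j\dd\zeta_j(s)
\label{eq:public}
\end{gather}
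is admissible and minimizes $\J$ over all admissible policies. The optimal cost is
\begin{equation}\label{eq:opt}
\J^\star=\tr(C_1YC_1^\tp)+\sum_{j=1}^N\tr(G_j^\tp V_jG_j)+\sum_{j=1}^N\Delta_j(r_j).
\end{equation}
\end{thm}
\begin{proof}
Appendix~\ref{app:main} computes the cost of this policy and proves the matching
lower bound.
\end{proof}

\begin{rem}
The lower bound holds for channels of any dimension. An active agent $j$ attains
it with $\operatorname{rank}\Rc(\Omega)\le n_j$ components. If fewer components are
available, we claim only that~\eqref{eq:opt} is a lower bound.
\end{rem}

The lower bound carries over to digital links. Suppose agent $j$ broadcasts symbols
from finite alphabets at predetermined positive times, finitely many in any bounded
interval. The symbols reach agent $i$ after the delay $\tau_{ij}$. A symbol sent at
time $t$ is a function of $\beta_j$ on $[0,t]$ and of the symbols sent before $t$
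that have reached $j$. The link has \emph{rate} $r_j$ if the logarithms of the
alphabet sizes used in $[0,T]$ sum to at most $r_jT+o(T)$.

\begin{cor}\label{cor:digital}
Under Assumptions~\ref{ass:info}--\ref{ass:sys}, if every link is digital with rate
$r_j<\infty$, then every policy that satisfies~\eqref{eq:stab} has $\J\ge\J^\star$.
\end{cor}
\begin{proof}
The proof is given in Appendix~\ref{app:rest}.
\end{proof}

\section{Interpreting the optimal policy}\label{sec:interp}

\paragraph{State interpretation.}
In steady state, $\bar x_i$ is the estimate of $x_i$ given the broadcast signals,
and $\tilde x_i=\hat x_i-\bar x_i$ is what only agent $i$ knows. The agent reduces
$\tilde x_i$ in two ways: it cancels it with its own actuator through $K_i$, and it
announces it through $\Gamma_i$. The network answers an announcement $H_i\dd\zeta_i$
as it would answer the innovation $G_i\dd\beta_i$ over an ideal link.

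The kernels $\Phi^j,\Psi^j$ therefore do not depend on the capacities. The local
gain $K_i$ does depend on $r_i$ in general, so coding and local control must be
designed together. Appendix~\ref{app:ach} shows that $\zeta_i$ depends only on
$(\beta_i,\nu_i)$. Thus, even on a graph with cycles, nothing is gained by letting
one agent's messages depend on another's.

\paragraph{The price of finite capacity.}
The first two terms of~\eqref{eq:opt} are the cost with ideal links. Each channel
adds a separate term $\Delta_j(r_j)$.

\begin{prop}\label{prop:price}
Suppose Assumptions~\ref{ass:info}--\ref{ass:sys} hold and $j$ is active. Then
$\Delta_j$ is positive, convex, and nonincreasing on $(0,\infty)$, and
\[
\lim_{r\to\infty}r\Delta_j(r)=\tfrac12\kappa_j^2,\qquad
\kappa_j=\tr\big((G_j^\tp\Theta_jG_j)^{1/2}\big).
\]
If $d_j=1$, then
$\Delta_j(r)=\hat W\hat\Theta\big/\big(r-\hat A+\sqrt{(r-\hat A)^2+\hat S\hat\Theta}\,\big)$.
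\end{prop}
\begin{proof}
The proof is given in Appendix~\ref{app:rest}.
\end{proof}

For example, take two integrators whose states are measured directly, with
independent process and measurement noises of unit intensity. Let the running cost
be $x_1^2+x_2^2+4(x_1-x_2)^2+u_1^2+u_2^2$. The agents hear each other without delay,
each with capacity $r$. Then $Y^j=G_j=1$, $V_j=2$, $\Theta_j=1$, and $\hat A=-2$, so
\[
\Omega=\sqrt{(r+2)^2+1}-(r+2),\qquad K_j=-2-\Omega,\qquad \J^\star=14+2\Omega .
\]
As $r$ goes from $0$ to $\infty$, the cost falls from the fully decentralized value
$10+2\sqrt5$ to the centralized value $14$. The local gain moves from $-\sqrt5$ to
$-2$.

\section{Agent-level implementation}\label{sec:impl}

\paragraph{Computing the gains.}
Agent $j$ obtains $V_j$ from~\eqref{eq:rde}, which involves only its descendants.
By Schur complements, \eqref{eq:sdp} is the semidefinite program of minimizing
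$\tr(\Omega\hat W)$ over symmetric $d_j\times d_j$ matrices $\Omega,\Upsilon$ with
\[
\begin{bmatrix}\hat\Theta+\hat A^\tp\Omega+\Omega\hat A&\Omega\hat B\\
\hat B^\tp\Omega&R_j\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}\Upsilon&\hat\Theta^{1/2}\\ \hat\Theta^{1/2}&\Omega\end{bmatrix}\succeq0,
\qquad \tr(\Upsilon+2\hat A-\hat S\Omega)\le2r_j .
\]
These constraints force $\Omega\succ0$, by the kernel argument in
Appendix~\ref{app:sdp}.

\paragraph{Realization.}
Beyond $\tau_j$ the kernels are matrix exponentials. Set $\zeta_j=0$ at negative
times, and let
\[
\dd\eta_j(t)=(A_{\underline{jj}}+B_{2_{\underline{jj}}}F^j)\eta_j(t)\dd t
+\Phi^j_{\underline j}(\tau_j)H_j\dd\zeta_j(t-\tau_j),\qquad \eta_j(0)=0 .
\]
Then~\eqref{eq:public} reads
\[
\begin{bmatrix}\bar x_i\\ \bar u_i\end{bmatrix}
=\sum_{j\in\bar i}\left(
\begin{bmatrix}(\eta_j)_i\\ (F^j\eta_j)_i\end{bmatrix}
+\int_{t-\tau_j}^{t-\tau_{ij}}
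\begin{bmatrix}\Phi^j_i(t-s)\\ \Psi^j_i(t-s)\end{bmatrix}H_j\dd\zeta_j(s)\right).
\]
Agent $i$ runs its Kalman filter and, for each ancestor $j$, a copy of the stable
filter $\eta_j$ and one finite impulse response block. If all finite delays are
zero, those blocks disappear and the agent uses
$n_i+\sum_{j\in\bar i}\sum_{k\in\underline j}n_k$ states.

\paragraph{Ideal links.}
If in addition all links are ideal, then $\hat x=\bar x$ and
$H_j\dd\zeta_j=-L^j(\dd y_j-C_{2_{jj}}\bar x_j\dd t)$. The Kalman filters become
redundant, and $\eta_j$ can be transmitted instead of copied. What remains is the
realization in~\cite[Thm.~8]{kl22} with its zero padding removed. Under the
assumptions of~\cite{kl19}, it realizes the controller in the main theorem of that
paper.

\section{Conclusions}

We solved the dynamically decoupled output-feedback problem over power-limited
Gaussian channels with a common output and with delays that obey the triangle
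inequality. The cooperative part of the ideal-link controller is unchanged. Each
agent adds a linear encoder and a local gain, both obtained from one small
semidefinite program. We have not treated receivers that see different noises, and
we do not claim that digital codes attain the bound of
Corollary~\ref{cor:digital}.

\appendix

\section{Proof of Lemma~\ref{lem:sdp}}\label{app:sdp}

\paragraph{Part (a).}
In~\eqref{eq:lqr}, apply $u_j=K_j^\infty x_0$ on $[0,\delta)$ with the other inputs
zero, and apply $u(t)=\Psi^j(t-\delta)x_j(\delta)$ afterward. This input is
feasible, so
\[
\|x_0\|_{V_j}^2\le\int_0^\delta\|C_jx_j+D_ju_j\|^2\dd t+\|x_j(\delta)\|_{V_j}^2 .
\]
Differentiating at $\delta=0$ and using~\eqref{eq:square} gives
$x_0^\tp\Theta_jx_0\ge0$.

Now suppose $A_j^\infty v=\lambda v$ and $\Theta_jv=0$, with $v\ne0$ and
$\operatorname{Re}\lambda\ge0$. Then
\[
0=v^*\Theta_jv=\|(C_j+D_jK_j^\infty)v\|^2+2\operatorname{Re}\lambda\;v^*V_jv ,
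\]
so both terms vanish. If $\operatorname{Re}\lambda=0$, this contradicts R3.
Otherwise $V_jv=0$, so $Z^jv\equiv0$. There are then two trajectories from $E_jv$
with $C_1x+D_{12}u\equiv0$: the decaying one $\Phi^jv$ and the growing one
$e^{\lambda t}E_jv$. By R1, zero output determines $u$ as a linear function of $x$.
The two trajectories must coincide, a contradiction.

\paragraph{Part (b).}
We have $O_jA_j^\infty=\hat AO_j$ and $\Theta_j=O_j^\tp\hat\Theta O_j$. The pair
$(\hat\Theta,\hat A)$ is observable. The pair $(\hat A,\hat B)$ is a quotient of a
stabilizable pair, so it is stabilizable. The claim is then standard~\cite{zdg}.

\paragraph{Part (c).}
With $A_0=\hat A-\hat S\Omega_0$,
\[
\Rc(\Omega)=A_0^\tp(\Omega-\Omega_0)+(\Omega-\Omega_0)A_0
-(\Omega-\Omega_0)\hat S(\Omega-\Omega_0).
\]
Since $A_0$ is Hurwitz, $\Rc(\Omega)\succeq0$ implies $\Omega\preceq\Omega_0$. Let
$A_0^\tp U_0+U_0A_0=-I$. For small $\epsilon>0$, the matrix $\Omega_0-\epsilon U_0$ is
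positive definite, with $\Rc=\epsilon I-O(\epsilon^2)\succ0$ and
$\rho=O(\epsilon)$. So Slater's condition holds.

We claim that for every $b$,
\begin{equation}\label{eq:compact}
\{\Omega\succ0:\ \Rc(\Omega)\succeq0,\ \rho(\Omega)\le b\}\quad\text{is compact.}
\end{equation}
The set is bounded, so $\tr(\Omega^{-1}\hat\Theta)\le b'$ on it for some $b'$. Hence
$\hat\Theta\preceq b'\Omega$ on its closure. Let $\Omega$ lie in the closure and let
$\Omega v=0$. Then $\hat\Theta v=0$ and $v^\tp\Rc(\Omega)v=0$, so
$0=\Rc(\Omega)v=\Omega\hat Av$. Thus $\ker\Omega$ is $\hat A$-invariant and lies in
$\ker\hat\Theta$. Observability gives $\Omega\succ0$, which proves~\eqref{eq:compact}.

It follows that~\eqref{eq:sdp} has a minimizer $\Omega$ and multipliers
$\theta\ge0$ and $\Sigma\succeq0$ for the Lagrangian
$\tr(\Omega\hat W)+2\theta(\rho(\Omega)-r_j)-\tr(\Sigma\Rc(\Omega))$. Write
\begin{equation}\label{eq:RM}
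A_\Omega=\hat A-\hat S\Omega,\qquad M=\hat\Theta+\Omega\hat S\Omega,
\qquad\text{so that}\qquad \Rc=M+A_\Omega^\tp\Omega+\Omega A_\Omega .
\end{equation}
The optimality conditions are $\Sigma\Rc=0$, $\theta(\rho(\Omega)-r_j)=0$, and
\begin{equation}\label{eq:kkt}
\hat W-A_\Omega\Sigma-\Sigma A_\Omega^\tp=\theta\,\Omega^{-1}M\Omega^{-1}.
\end{equation}
Multiply~\eqref{eq:kkt} by $\Omega$, take the trace, and use~\eqref{eq:RM}. This
shows that every solution $(\Omega,\Sigma)$ of~\eqref{eq:kkt} satisfies
\begin{equation}\label{eq:trace}
\tr\big(M(\theta\Omega^{-1}-\Sigma)\big)=\tr(\Omega\hat W)-\tr(\Sigma\Rc).
\end{equation}

Let $A_c=A_\Omega-\Omega^{-1}\Rc$, so that $A_c^\tp\Omega+\Omega A_c=-(M+\Rc)$. If
$A_cv=\lambda v$ with $\operatorname{Re}\lambda\ge0$, then $\hat\Theta v=0$,
$\hat S\Omega v=0$, and $\Rc v=0$. Hence $\hat Av=\lambda v$, and $v=0$ by
observability. So $A_c$ is Hurwitz. If $\theta=0$, then~\eqref{eq:kkt} and
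$\Sigma\Rc=0$ give $A_c\Sigma+\Sigma A_c^\tp=\hat W$. This forces $\Sigma\preceq0$,
hence $\Sigma=0$ and $\hat W=0$, which is excluded. Therefore $\theta>0$ and
$\rho(\Omega)=r_j$.

Put $\hat P=\theta\Omega^{-1}-\Sigma$. Then $\hat P\Rc/\theta=\Omega^{-1}\Rc$, and
\eqref{eq:RM}--\eqref{eq:kkt} give
\[
A_\Omega\hat P+\hat PA_\Omega^\tp+\hat W=\theta\,\Omega^{-1}\Rc\,\Omega^{-1}
=\hat P(\Rc/\theta)\hat P .
\]
Complete $O_j$ to an orthogonal change of coordinates. Then $A_j+B_jK_j$ is block
lower triangular. Its diagonal blocks are $A_\Omega$ and a matrix $A_u$ that is
Hurwitz by (a). The last display is the $(1,1)$ block of~\eqref{eq:P} with
$O_jP_jO_j^\tp=\hat P$. The $(2,1)$ block is then a Sylvester equation with
coefficients $A_u$ and $A_c^\tp$. The $(2,2)$ block is a Lyapunov equation with
coefficient $A_u$. Both are solvable. The resulting matrix
$A_j+B_jK_j-H_j\Gamma_j$ is block triangular with diagonal blocks $A_c$ and $A_u$,
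so it is Hurwitz. Calling it $\tilde A_j$, we can write~\eqref{eq:P} as
\begin{equation}\label{eq:lyap}
\tilde A_jP_j+P_j\tilde A_j^\tp+G_jG_j^\tp+H_jH_j^\tp=0 ,
\end{equation}
so $P_j\succeq0$. \qed

\medskip
We record two consequences for an active agent. The second uses~\eqref{eq:trace}
and $\Sigma\Rc=0$:
\begin{equation}\label{eq:values}
\tr(\Gamma_jP_j\Gamma_j^\tp)=\tr(\Omega^{-1}\Rc)=2r_j,\qquad
\tr(MO_jP_jO_j^\tp)=\Delta_j(r_j).
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Cost of the proposed policy}\label{app:ach}

Since $\Phi^j(0)=E_j$ and $\dot\Phi^j=A\Phi^j+B_2\Psi^j$, equation~\eqref{eq:public}
gives $\dd\bar x_j=(A_j\bar x_j+B_j\bar u_j)\dd t+H_j\dd\zeta_j$. Therefore
$\tilde x_j=\hat x_j-\bar x_j$ obeys
\[
\dd\tilde x_j=(A_j+B_jK_j)\tilde x_j\dd t+G_j\dd\beta_j-H_j\dd\zeta_j .
\]
So $(u_j,a_j)$ is adapted to $\Ic^j_t$. Under $\Pb_0$, the $a_j$ are jointly Gaussian
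with locally bounded variance. Novikov's condition holds on short intervals, so the
policy is well posed~\cite[Cor.~3.5.14]{ks}.

Let $j$ be active. Under $\Pb$,
$\dd\tilde x_j=\tilde A_j\tilde x_j\dd t+G_j\dd\beta_j-H_j\dd\nu_j$.
By~\eqref{eq:lyap} the covariance of $\tilde x_j$ tends to $P_j$, and
by~\eqref{eq:values} the power constraint holds. In steady state, for $s<t$,
\[
\E\big[\tilde x_j(t)\dd\zeta_j(s)^\tp\big]
=e^{\tilde A_j(t-s)}(P_j\Gamma_j^\tp-H_j)\dd s=0 .
\]
Thus $\tilde x_j(t)$ is independent of the past increments of $\zeta_j$, and those
increments are standard Brownian.

If $j$ is not active, then $A_j+B_jK_j$ is Hurwitz by Lemma~\ref{lem:sdp}(a),(b).
For an ideal link, $\tilde x_j\equiv0$. Otherwise $H_j=0$, and $O_j\tilde x_j\equiv0$
because $\hat G=0$. In both cases the steady-state covariance $P_j$ of $\tilde x_j$
satisfies~\eqref{eq:P} and $O_jP_jO_j^\tp=0$.

All kernels decay exponentially, so~\eqref{eq:stab} holds and the cost equals its
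steady-state value. The pairs $(\tilde x_j,\zeta_j)$ are independent across $j$, and
\[
C_1\hat x+D_{12}u=\sum_j\Big((C_j+D_jK_j)\tilde x_j
+\int_0^tZ^j(t-s)H_j\dd\zeta_j(s)\Big).
\]
The $j$th term has steady-state mean square
\[
\tr\big((C_j+D_jK_j)P_j(C_j+D_jK_j)^\tp\big)+\tr(H_j^\tp V_jH_j)
=\tr(G_j^\tp V_jG_j)+\tr(MO_jP_jO_j^\tp),
\]
by~\eqref{eq:P} and~\eqref{eq:square}. With~\eqref{eq:sep} and~\eqref{eq:values},
the cost is $\J^\star$.

\medskip
The rest of this appendix proves $\J\ge\J^\star$ for an arbitrary admissible policy.

\subsection{Conditional independence}

Call $c\in[0,\infty)^N$ a \emph{cut} if $c_j\ge c_i-\tau_{ij}$ for all $i,j$. This is
the notion of a consistent cut from distributed computing. Let $\M_c$ be generated
by $\zeta_j(s)$, $s\le c_j$, for all $j$. We write $\M_t$ when $c=(t,\dots,t)$. By
the triangle inequality, $c^i(t)=(\max(t-\tau_{ij},0))_j$ is a cut, and
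$\M_{c^i(t)}=\M^i_t$. The componentwise maximum of two cuts is a cut. Every cut
satisfies $\M^j_{c_j}\subseteq\M_c$. Below, paths are taken on an interval $[0,T]$
that contains all the $c_j$.

\begin{lem}\label{lem:cut}
Let $c$ be a cut.
\begin{enumerate}[label=(\alph*),nosep]
\item The paths $\beta_1,\dots,\beta_N$ are conditionally independent given $\M_c$.
\item The law of $\beta_j$ given $\M_c$ equals its law given $\M^j_{c_j}$. Under this
law, the increments after $c_j$ are Brownian and independent of the path up to
$c_j$.
\item If $r_j<\infty$, then $\limsup_{T\to\infty}I(\beta_j;\M_T)/T\le r_j$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\E_0$ denote expectation under $\Pb_0$, and let $\mathcal H$ be generated by
$\beta$ and $\M_c$. Factor $\prod_j\Lambda_j(T)=\Lambda'\Lambda''$ with
$\Lambda'=\prod_j\Lambda_j(c_j)$. The factor $\Lambda'$ is positive and
$\mathcal H$-measurable. It is a stochastic exponential, so $\E_0\Lambda'\le1$. The
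factor $\Lambda''$ is a stochastic exponential driven by the increments of the
non-ideal $\zeta_j$ after $c_j$. These are $\Pb_0$-independent of $\mathcal H$ and
remain Brownian when $\mathcal H$ is added to the filtration. Hence
$\E_0[\Lambda''\mid\mathcal H]\le1$. Since $\E_0[\Lambda'\Lambda'']=1$, equality holds
almost surely. So $\Lambda'$ is the density of $\Pb$ on $\mathcal H$.

Claims (a) and (b) are clear under $\Pb_0$. The $j$th factor of $\Lambda'$ depends
only on $\M^j_{c_j}$ and on $\beta_j$ up to time $c_j$. By Bayes' rule, both claims
hold under $\Pb$.

For (c) we adapt the capacity argument of~\cite{kzz}. Let
$\bar\Lambda=\E_0[\Lambda_j(T)\mid\M_T]$. The law of $\beta_j$ given $\M_T$ has density
$\Lambda_j(T)/\bar\Lambda$ with respect to Wiener measure, which is the marginal law
of $\beta_j$. Integrating first over $\beta_j$ gives
$\E[1/\bar\Lambda]=\E_0\prod_{k\ne j}\Lambda_k(T)\le1$. By Jensen's inequality,
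\[
I(\beta_j;\M_T)=\E\log\Lambda_j(T)+\E\log(1/\bar\Lambda)\le\E\log\Lambda_j(T)
=\frac12\,\E\int_0^T\|a_j\|^2\dd t .
\]
The power constraint completes the proof.
\end{proof}

\subsection{Reduction to single agents}

For the given policy, redefine $\bar x(t)=\E[\hat x(t)\mid\M_t]$ and
$\bar u(t)=\E[u(t)\mid\M_t]$. Put $\tilde x=\hat x-\bar x$, $\tilde u=u-\bar u$, and
$\bar z=C_1\bar x+D_{12}\bar u$. The pair $(\hat x_j(t),u_j(t))$ is
$\Ic^j_t$-measurable. By Lemma~\ref{lem:cut}, the pair $(\bar x_j(t),\bar u_j(t))$ is
$\M^j_t$-measurable, and the pairs $(\tilde x_j(t),\tilde u_j(t))$ are uncorrelated
across $j$. Hence
\begin{equation}\label{eq:split}
\E\|C_1\hat x+D_{12}u\|^2=\E\|\bar z\|^2+\sum_j\E\|C_j\tilde x_j+D_j\tilde u_j\|^2 .
\end{equation}

Let $\mu(t)=\bar x(t)-\int_0^t(A\bar x+B_2\bar u)\dd s$. Fix a cut $c$ and a time
$s\ge c_j$. The cut $c'=\max(c,c^j(s))$ has $c'_j=s$. Lemma~\ref{lem:cut}(b) gives
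$\bar x_j(s)=\E[\hat x_j(s)\mid\M_{c'}]$, so
$\E[\bar x_j(s)\mid\M_c]=\E[\hat x_j(s)\mid\M_c]$. The same holds for $\bar u_j$.
Therefore
\begin{equation}\label{eq:mart}
\E[\mu_j(s')-\mu_j(s)\mid\M_c]=G_j\,\E[\beta_j(s')-\beta_j(s)\mid\M_c]=0
\qquad\text{for }s'\ge s\ge c_j .
\end{equation}
In particular, $\mu$ is a square-integrable $\M_t$-martingale. Taking $c=c^i(t)$
shows that the increments of $\mu_j$ after $t-\tau_{ij}$ are orthogonal to
$\bar x_i(t)$ and $\bar u_i(t)$.

Apply the product rule to $\hat x\hat x^\tp$ and to $\bar x\bar x^\tp$, take
expectations, and subtract. With $\tilde f=A\tilde x+B_2\tilde u$ and $G$ the
block-diagonal matrix of the $G_j$,
\begin{equation}\label{eq:cov}
\E[\mu(T)\mu(T)^\tp]=TGG^\tp
+\int_0^T\E[\tilde f\tilde x^\tp+\tilde x\tilde f^\tp]\dd t
-\E[\tilde x(T)\tilde x(T)^\tp].
\end{equation}
The right side is block diagonal, so the martingales $\mu_j$ are uncorrelated. Call
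the diagonal blocks $Q_j(T)$, and put $q(T)=\sum_j\tr(V_jQ_j(T))$.

Define
\[
z^\star(t)=\sum_j\int_0^tZ^j(t-s)\dd\mu_j(s),\qquad
p(t)=\sum_j\int_0^t\Pi^j(t-s)\dd\mu_j(s).
\]
The isometry for stochastic integrals and Lemma~\ref{lem:lqr} give
$\int_0^T\E\|z^\star\|^2\dd t\le q(T)$. The martingale part of $p$ is
$\sum_j\Pi^j(0)\mu_j$. The product rule for $\bar x^\tp p$ therefore gives
\begin{multline*}
\E[\bar x(T)^\tp p(T)]+\int_0^T\E[\bar z^\tp z^\star]\dd t-q(T)\\
=\sum_j\int_0^T\E\Big[\bar x(t)^\tp\!\int_0^t
(\dot\Pi^j+A^\tp\Pi^j+C_1^\tp Z^j)(t-s)\dd\mu_j(s)\\
+\bar u(t)^\tp\!\int_0^t(B_2^\tp\Pi^j+D_{12}^\tp Z^j)(t-s)\dd\mu_j(s)\Big]\dd t .
\end{multline*}
Consider block row $i$ on the right. For $s\le t-\tau_{ij}$, the kernels vanish
by~\eqref{eq:costate}. The later increments of $\mu_j$ contribute nothing,
by~\eqref{eq:mart}. So the right side is zero. Since
$\|\bar z\|^2\ge2\bar z^\tp z^\star-\|z^\star\|^2$,
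\begin{equation}\label{eq:pub}
\int_0^T\E\|\bar z\|^2\dd t\ge q(T)-2\,\E[\bar x(T)^\tp p(T)] .
\end{equation}

By~\eqref{eq:stab}, there are times $T_\ell\to\infty$ at which $\E\|\hat x(T_\ell)\|^2$
stays bounded. At these times \eqref{eq:cov} gives $Q_j=O(T_\ell)$, hence
$\E\|p\|^2=O(T_\ell)$. The last term of~\eqref{eq:pub} is then $O(\sqrt{T_\ell})$.
Combine~\eqref{eq:sep}, \eqref{eq:split}, and~\eqref{eq:pub}, substitute~\eqref{eq:cov}
for $Q_j$, and apply~\eqref{eq:square}. We obtain
\begin{equation}\label{eq:reduce}
\J\ge\tr(C_1YC_1^\tp)+\sum_j\tr(G_j^\tp V_jG_j)
+\sum_j\liminf_{\ell\to\infty}\frac{\Ec_j(T_\ell)}{T_\ell},
\end{equation}
where
\[
\Ec_j(T)=\int_0^T\E\big(\|\tilde x_j\|_{\Theta_j}^2
+\|\tilde u_j-K_j^\infty\tilde x_j\|_{R_j}^2\big)\dd t\ \ge0 .
\]
It remains to bound $\Ec_j$ for the active agents.

\subsection{An entropy inequality}

\begin{lem}\label{lem:entropy}
Let $j$ be active, and let $\theta>0$, $\Omega\succ0$, and $\Sigma\succ0$
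satisfy~\eqref{eq:kkt}. Put
$\gamma=\tr(\Omega\hat W)+2\theta\rho(\Omega)-\tr(\Sigma\Rc(\Omega))$. Then for every
$T$,
\begin{equation}\label{eq:entropy}
\Ec_j(T)+2\theta\,I(\beta_j;\M_T)\ge\gamma T-\theta\,\E\|O_j\hat x_j(T)\|_{\Sigma^{-1}}^2 .
\end{equation}
\end{lem}
\begin{proof}
In this proof write $\beta=\beta_j$, $R=R_j$, $x=O_j\hat x_j$, and
$v=u_j-K_j^\infty\hat x_j$. Then
\begin{gather}
\dd x=(\hat Ax+\hat Bv)\dd t+\hat G\dd\beta,\qquad x(0)=0,\label{eq:red}\\
\Ec_j(T)=\int_0^T\E\big(\|x-\E[x\mid\M_t]\|_{\hat\Theta}^2
+\|v-\E[v\mid\M_t]\|_R^2\big)\dd t .\label{eq:Ered}
\end{gather}

\emph{Step 1: step processes suffice.}
Keep the joint law of $\beta$ and the messages fixed. We prove~\eqref{eq:entropy} for
every square-integrable process $v$ that is progressive for the filtration generated
by $\beta$ and $\M_t$, with $x$ and $\Ec_j$ defined
by~\eqref{eq:red}--\eqref{eq:Ered}. Both sides are continuous in
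$v\in L_2(\mathrm dt\times\Pb)$. So we may assume that $v$ is a bounded adapted step
process on a dyadic partition of $[0,T]$. Let $\{t_k\}$ be any finer dyadic
partition.

\emph{Step 2: growth of the smoothed entropy.}
Let $\chi\sim\mathcal N(0,\Sigma)$ be independent of everything else, and put
$\xi(t)=x(t)+\chi$. In Steps 2 and 3, fix $k$, take $t\in[t_k,t_{k+1}]$, and work
under the conditional law given $\M_{t_k}$. By Lemma~\ref{lem:cut}(b), $\beta$ is
still Brownian after $t_k$. Moreover, $x$ is a Gaussian process plus a bounded one,
so almost surely it has conditional moments of all orders, uniformly in $t$.

Let $\varphi$ be the density of $\chi$, and let $f=\hat Ax+\hat Bv$. The density of
$\xi(t)$ is $\pi_t(y)=\E\,\varphi(y-x(t))$. By It\^o's formula,
\[
\partial_t\pi_t=-\dv\psi_t+\tfrac12\dv(\hat W\nabla\pi_t),\qquad
\psi_t(y)=\E[\varphi(y-x(t))f(t)] .
\]
Differentiating $\pi_t$ in $y$ gives Tweedie's formula for the score:
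\[
\sigma:=\nabla\log\pi_t(\xi(t))=-\Sigma^{-1}\E[\chi\mid\xi(t)].
\]
So $\sigma$ is square integrable, $\E\sigma=0$, and $\E[\sigma\xi^\tp]=-I$.

The density $\pi_t$ is bounded, and Jensen's inequality bounds $-\log\pi_t(y)$ by a
multiple of $1+\|y\|^2$. After multiplication by $1+\|y\|^2$, the functions $\pi_t$,
$\nabla\pi_t$, $\nabla^2\pi_t$, $\psi_t$, and $\dv\psi_t$ have integrals bounded
uniformly in $t$. We may therefore differentiate $h_t=-\int\pi_t\log\pi_t$ under the
integral and integrate by parts. Thus $h_t$ is absolutely continuous, and
\[
\dot h_t=-\E[\sigma^\tp f]+\tfrac12\E\|\sigma\|_{\hat W}^2 .
\]
Write $f=A_\Omega x+\hat Bg$ with $g=v+R^{-1}\hat B^\tp\Omega x$. Since $x=\xi-\chi$ and
$\E[\chi\mid\xi]=-\Sigma\sigma$,
\[
-\E[\sigma^\tp A_\Omega x]=\tr A_\Omega-\E[\sigma^\tp A_\Omega\Sigma\sigma].
\]
Now~\eqref{eq:kkt} and $\Omega^{-1}M\Omega^{-1}=\hat S+\Omega^{-1}\hat\Theta\Omega^{-1}$
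give
\begin{equation}\label{eq:hdot}
\dot h_t=\tr A_\Omega-\E[\sigma^\tp\hat Bg]
+\frac\theta2\,\E\big(\|\sigma\|_{\hat S}^2+\|\Omega^{-1}\sigma\|_{\hat\Theta}^2\big).
\end{equation}

\emph{Step 3: two squares.}
A superscript $\circ$ denotes subtraction of the conditional mean. Note that
$R^{-1}\hat B^\tp\Omega\chi-v^\circ=R^{-1}\hat B^\tp\Omega\xi^\circ-g^\circ$. We use the
right side for products with $\sigma$, and the left side, where $\chi$ is independent
of $v$, for the squared norm. This gives
\begin{align*}
\E\|\theta R^{-1}\hat B^\tp\sigma+R^{-1}\hat B^\tp\Omega\chi-v^\circ\|_R^2
&=\theta^2\E\|\sigma\|_{\hat S}^2-2\theta\,\E[\sigma^\tp\hat Bg]-2\theta\tr(\hat S\Omega)\\
&\qquad+\E\|v^\circ\|_R^2+\tr(\Omega\hat S\Omega\Sigma).
\end{align*}
In the same way,
\[
\E\|\theta\Omega^{-1}\sigma+\xi^\circ\|_{\hat\Theta}^2
=\theta^2\E\|\Omega^{-1}\sigma\|_{\hat\Theta}^2-2\theta\tr(\Omega^{-1}\hat\Theta)
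+\E\|x^\circ\|_{\hat\Theta}^2+\tr(\hat\Theta\Sigma).
\]
The sum of these two expressions is nonnegative. By~\eqref{eq:hdot},
\begin{equation}\label{eq:pointwise}
2\theta\dot h_t+\E\big(\|x^\circ\|_{\hat\Theta}^2+\|v^\circ\|_R^2\big)
\ge2\theta\tr A_\Omega+2\theta\tr(M\Omega^{-1})-\tr(M\Sigma)=\gamma .
\end{equation}
The equality uses $2\tr A_\Omega+\tr(M\Omega^{-1})=2\rho(\Omega)$, which follows
from~\eqref{eq:RM}, together with~\eqref{eq:trace}.

\emph{Step 4: the messages must remove this entropy.}
The vector $\xi(t_{k+1})$ is a function of $\beta$, $\chi$, and the messages up to
$t_k$. Since $\chi$ is independent of the rest, the chain rule and the data processing
inequality give
\begin{align*}
I(\beta;\M_T)&=\sum_kI(\beta,\chi;\M_{t_{k+1}}\mid\M_{t_k})\\
&\ge\sum_k\big[h(\xi(t_{k+1})\mid\M_{t_k})-h(\xi(t_{k+1})\mid\M_{t_{k+1}})\big]\\
&=\sum_k\big[h(\xi(t_{k+1})\mid\M_{t_k})-h(\xi(t_k)\mid\M_{t_k})\big]
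+h(\chi)-h(\xi(T)\mid\M_T).
\end{align*}
Each entropy here lies between $h(\chi)$ and
$-\E\log\varphi(\xi(t))=h(\chi)+\frac12\E\|x(t)\|_{\Sigma^{-1}}^2$, for the relevant
$t$. Integrate~\eqref{eq:pointwise} over $[t_k,t_{k+1}]$, take expectations, and sum
over $k$. This yields~\eqref{eq:entropy}, except that in~\eqref{eq:Ered} the
conditioning is on the messages up to the last grid point. Now refine the partition.
Since $\M_{t-}=\M_t$ for almost every $t$, martingale convergence and dominated
convergence give~\eqref{eq:entropy}.
\end{proof}

\subsection{Completing the lower bound}

Let $j$ be active, with multiplier $\theta>0$, and put
$\phi(\Omega)=\tr(\Omega\hat W)+2\theta\rho(\Omega)$. By Lagrange duality,
\[
\phi(\Omega)\ge\Delta_j(r_j)+2\theta r_j
\qquad\text{whenever }\Omega\succ0\text{ and }\Rc(\Omega)\succeq0 .
\]
The optimal multiplier $\Sigma$ may be singular, so we use a barrier. For
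$\epsilon>0$, minimize $\phi(\Omega)-\epsilon\log\det\Rc(\Omega)$ over $\Omega\succ0$
with $\Rc(\Omega)\succ0$. By Appendix~\ref{app:sdp}, this open set is nonempty and
$\Rc$ is bounded on it. Both terms of $\phi$ are nonnegative there. On a sublevel set,
$\rho$ is therefore bounded and $\det\Rc$ is bounded away from zero.
By~\eqref{eq:compact}, a minimizer $\Omega_\epsilon$ exists.

The stationarity condition at $\Omega_\epsilon$ is~\eqref{eq:kkt} with
$\Sigma=\epsilon\Rc(\Omega_\epsilon)^{-1}\succ0$. So Lemma~\ref{lem:entropy} applies
with
\[
\gamma=\phi(\Omega_\epsilon)-\epsilon d_j\ge\Delta_j(r_j)+2\theta r_j-\epsilon d_j .
\]
Divide~\eqref{eq:entropy} by $T=T_\ell$ and use Lemma~\ref{lem:cut}(c). This gives
$\liminf_\ell\Ec_j(T_\ell)/T_\ell\ge\Delta_j(r_j)-\epsilon d_j$. Letting
$\epsilon\to0$ and using~\eqref{eq:reduce} proves $\J\ge\J^\star$. \qed

\section{Proofs of Corollary~\ref{cor:digital} and Proposition~\ref{prop:price}}
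\label{app:rest}

\begin{proof}[Proof of Corollary~\ref{cor:digital}]
Let $\M_c$ be generated by the symbols that each agent $j$ sends up to time $c_j$.
Fix a candidate list of these symbols. By induction on the transmission times, the
list occurs if and only if every encoder, when fed its own innovation and the listed
symbols that it receives, produces its listed symbols. The indicator of this event is
a product over $j$. The $j$th factor depends only on $\beta_j$ up to $c_j$ and on the
listed symbols available to $j$ at time $c_j$. Parts (a) and (b) of
Lemma~\ref{lem:cut} follow by Bayes' rule, as before.

Order all symbols by time, breaking ties arbitrarily. The same product formula shows
that the innovations are independent given any initial segment of symbols. So a
symbol of an agent $k\ne j$ carries no information about $\beta_j$ given the earlier
symbols. By the chain rule, $I(\beta_j;\M_T)$ is at most the sum of the log alphabet
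sizes of agent $j$, which proves (c).

Equation~\eqref{eq:sep} holds because the symbols are causal functions of $\beta$.
Also, $\M_{t-}=\M_t$ away from the transmission times. The lower bound in
Appendix~\ref{app:main} uses nothing else about the channels.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:price}]
The minimum in~\eqref{eq:sdp} is attained at some $\Omega\succ0$, and $\hat W\ne0$, so
it is positive. Convexity and monotonicity hold because $r$ is the right side of a
constraint in a convex program. If $d_j=1$, then $\rho$ is strictly decreasing, so the
minimizer solves $\rho(\Omega)=r$. This gives the stated formula.

The number $\kappa_j$ is the nuclear norm of $\hat\Theta^{1/2}\hat G$. For feasible
$\Omega$, the Cauchy--Schwarz inequality and $\Omega\preceq\Omega_0$ give
\[
\kappa_j^2\le\tr(\Omega^{-1}\hat\Theta)\tr(\Omega\hat W)
\le\big(2r-2\tr\hat A+\tr(\hat S\Omega_0)\big)\tr(\Omega\hat W).
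\]
Hence $\liminf_{r\to\infty} r\Delta_j(r)\ge\kappa_j^2/2$.

For the upper bound, write $\hat\Theta=U^\tp U$ with $U$ of full row rank. Fix
$\Upsilon\succ0$ and $b>0$. By observability, there is an $L$ such that
$-(\hat A+LU)$ is Hurwitz. Let $P\succ0$ solve
$(\hat A+LU)^\tp P+P(\hat A+LU)=bI$, and put
$\Omega_\delta=\delta U^\tp\Upsilon U+\delta^2P$. Take $v=\delta v_1+v_2$ with
$v_1\perp\ker U$ and $v_2\in\ker U$. Then $\Omega_\delta v=O(\delta^2)$, and as
$\delta\to0$,
\[
\delta^{-2}v^\tp\Rc(\Omega_\delta)v\ \longrightarrow\
\|Uv_1\|^2+2v_1^\tp U^\tp\Upsilon U\hat Av_2+b\|v_2\|^2
\]
as a quadratic form in $(v_1,v_2)$. For large $b$ the limit is positive definite, so
$\Rc(\Omega_\delta)\succ0$ for small $\delta$.

Since $\Omega_\delta\succeq\delta U^\tp\Upsilon U$, we have
$U\Omega_\delta^{-1}U^\tp\preceq(\delta\Upsilon)^{-1}$. Thus
$\rho(\Omega_\delta)\le\tr(\Upsilon^{-1})/(2\delta)+\tr\hat A$. For large $r$, the choice
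$\delta=\tr(\Upsilon^{-1})/(2r-2\tr\hat A)$ is feasible, and therefore
\[
\limsup_{r\to\infty}r\Delta_j(r)\le\tfrac12\tr(\Upsilon^{-1})\tr(\Upsilon U\hat WU^\tp).
\]
Take $\Upsilon=(U\hat WU^\tp+\epsilon I)^{-1/2}$ and let $\epsilon\to0$. The right side
tends to $\kappa_j^2/2$.
\end{proof}

\end{document}
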